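# Optimal Approximation Ratios for Robust Subset Selection with Correlated Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subset selection asks for $k$ items that maximize the worst of $m$ monotone objective functions. For functions with correlation ratio $\beta$ and submodularity ratio $\gamma$, Bian, Zhou and Qian proved an approximation ratio of $1-e^{-\beta\gamma}$. This paper shows that $\beta$ can be moved from the exponent into an error term. We first give a deterministic greedy algorithm with ratio $1-e^{-\gamma}-O(\sqrt{D/k})$, where $D=\ln(1+\beta m)/\beta\le m$. It thus approaches the optimal single-objective ratio whenever $\beta k\gg\ln m$ or $k\gg m$. We then determine the optimal ratio when the correlation is too weak for this. If $k\ll m\le k^{O(1)}$ and $\ln(m/k)/(\beta k)\to c$, the ratio of the algorithm tends to $1-e^{-\gamma\rho^*(c)}$, where $\rho^*(c)=\max_{u\ge c}(1-c/u)(1-e^{-u})/u$, and no polynomial-time algorithm does better unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In addition, we prove unconditionally that the error term $\sqrt{D/k}$ has the optimal order for every $m\ge2$, when $\gamma<1$ is fixed and $\beta$ is bounded away from $1$.

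## 1 Introduction

In subset selection, one chooses at most $k$ out of $n$ items to maximize a monotone set function. Examples include influence maximization [Kempe et al., 2003] and sparse regression [Das and Kempe, 2011]. For a function with submodularity ratio $\gamma$, the greedy algorithm has approximation ratio $1-e^{-\gamma}$ [Das and Kempe, 2011]. Polynomially many function evaluations cannot give a better constant [Nemhauser and Wolsey, 1978; Harshaw et al., 2019].

Often, however, the objective is only known to be one of several candidates, e.g., the influence functions of different diffusion models [He and Kempe, 2016]. This leads to the robust problem
$$\max_{X\subseteq V,\ |X|\le k}\ \min_{1\le i\le m}f_i(X).$$

Krause et al. [2008] showed that this problem is inapproximable even for submodular functions, and designed the algorithm SATURATE, which exceeds the budget. Kaya et al. [2024] adapted that approach to weakly submodular functions. Guarantees within the budget are known for submodular functions when there are few of them. Chekuri et al. [2010] obtained $1-1/e-\epsilon$ for constant $m$, Udwani [2018] for $m=o(k/\log^3k)$, and Spaeh and Miyauchi [2025] for $k\ge108\,m\log m/\epsilon^3$. For arbitrary $m$, Hou and Clark [2021] gave a guarantee in terms of a correlation ratio. Bian et al. [2022] generalized this notion and dropped submodularity. They proved the ratio $1-e^{-\beta\gamma}$ for the greedy algorithm, and a similar ratio for the evolutionary algorithm EPORSS. To our knowledge, this remains the best guarantee in terms of $\beta$ and $\gamma$.

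Note that $1-e^{-\beta\gamma}$ is small for weakly correlated objectives, however large the budget is. This paper shows that the loss is avoidable. First, we propose the *balanced greedy algorithm*, whose ratio is
$$1-e^{-\gamma}-O\big(\sqrt{D/k}\big),\qquad D=\frac{\ln(1+\beta m)}{\beta},$$
where $D=m$ if $\beta=0$. For any constant $\beta>0$, the ratio tends to $1-e^{-\gamma}$ even with $e^{o(k)}$ objectives. For $m=o(k)$, no correlation is needed.

Next, we consider polynomially many objectives with $m\gg k$. The critical scale of $\beta$ is then $\ln(m/k)/k$, and we determine the optimal ratio on this scale for every $\gamma\in(0,1]$. For example, let $m=k^2$. The optimal ratio tends to $1-e^{-\gamma}$ for $\beta\sim1/\sqrt k$, and to about $1-e^{-0.22\gamma}$ for $\beta\sim(\ln k)/k$. The previous guarantee tends to zero in both cases, even for submodular functions.

Finally, we prove that the error term $\sqrt{D/k}$ is necessary for non-submodular functions. In particular, two objectives already force a loss of order $1/\sqrt k$.

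## 2 Preliminaries

Let $V$ be a set of $n\ge k$ items. All objective functions $f:2^V\to\mathbb R$ are monotone and satisfy $f(\emptyset)=0$. We write $X+v=X\cup\{v\}$, $f(S\mid X)=f(X\cup S)-f(X)$ and $a_+=\max\{a,0\}$.

**Definition 1 (Submodularity Ratio [Das and Kempe, 2011]).** The ratio $\gamma_{X,k}(f)$ is the largest $\gamma\in[0,1]$ such that $\sum_{v\in S}f(v\mid L)\ge\gamma f(S\mid L)$ for all $L\subseteq X$ and all $S$ with $|S|\le k$.

**Definition 2 (Robust Subset Selection).** Given $f_1,\dots,f_m$ and a budget $k$, maximize $F(X)=\min_if_i(X)$ subject to $|X|\le k$. The optimal value is denoted by $\mathrm{OPT}$.

**Definition 3 (Correlation Ratio [Bian et al., 2022]).** The ratio $\beta_X$ is the largest $\beta\in[0,1]$ for which some item $\hat v\notin X$ satisfies $f_i(\hat v\mid X)\ge\beta\max_vf_i(v\mid X)$ for all $i$. We call $\hat v$ a *common item*.

For $\beta\in[0,1]$ and $\gamma\in(0,1]$, a *$(\beta,\gamma)$-instance* is one with $\beta_X\ge\beta$ and $\gamma_{X,k}(f_i)\ge\gamma$ for all $i$ and all $X$ with $|X|<k$. This is the assumption under which EPORSS was analyzed. On such an instance, the greedy algorithm applied to $F$ has ratio $1-e^{-\beta\gamma}$ [Bian et al., 2022, Theorem 1].

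Algorithms access the functions by queries, each of which returns one value $f_i(X)$. We describe them in exact arithmetic, and measure randomized algorithms by their expected value. Throughout the paper,
$$D=\int_0^m\frac{dx}{1+\beta x},\qquad h(u)=\frac{1-e^{-u}}u,\qquad \rho^*(c)=\max_{u\ge c}\Big(1-\frac cu\Big)h(u).$$
The function $h(u)=\int_0^1e^{-ut}dt$ is decreasing and convex, and $h(u)\ge\max\{1-u/2,\,1/(1+u)\}$.

## 3 The Balanced Greedy Algorithm

A better analysis of the greedy algorithm cannot remove the factor $\beta$. Take two additive objectives, an even $k$, and $k$ items of each of the values $(1,0)$, $(0,1)$ and $(\beta,\beta)$, where $0<\beta<1/2$. The greedy algorithm obtains $\beta k$, while $\mathrm{OPT}=k/2$.

We therefore change the selection rule. Given a target $\tau>0$ and a power $p>0$, define the residuals and the potential by
$$r_i(X)=\Big(1-\frac{f_i(X)}\tau\Big)_+,\qquad \Phi_z(X)=\sum_{i=1}^m\frac{r_i(X)^p}{z-r_i(X)^p},$$
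with $\Phi_z(X)=\infty$ if some $r_i(X)^p\ge z$. In each iteration, Algorithm 1 lowers the barrier $z$ and adds the item that minimizes the potential.

> **Algorithm 1: Balanced Greedy Algorithm**
>
> **Input:** $V$, functions $f_1,\dots,f_m$, a budget $k$ and a target $\tau$
> **Parameters:** $p,\theta,s>0$
> **Output:** a subset with $k$ items
>
> 1. Set $X_0=\emptyset$, $z_0=1+\theta m/s$ and $\delta=\theta/(1+s)$.
> 2. For $j=0,\dots,k-1$:
>    - set $z_{j+1}=z_j/(1+\delta)$;
>    - choose $v\notin X_j$ minimizing $\Phi_{z_{j+1}}(X_j+v)$, and set $X_{j+1}=X_j+v$.
> 3. Return $X_k$.

As in SATURATE, the target is found by binary search. The complete algorithm tries the parameter settings given in the proof below, also runs the ordinary greedy algorithm, and returns the best subset.

**Theorem 1.** *For any $(\beta,\gamma)$-instance and $\epsilon\in(0,1)$, the algorithm makes $O\big(mnk\log\frac{2mn}{\gamma\epsilon}\big)$ queries and finds a subset $X$ with $|X|\le k$ and*
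$$F(X)\ge(1-\epsilon)(1-e^{-\gamma\rho})\cdot\mathrm{OPT},$$
*where $\rho$ satisfies the following bounds.*

*(a) For all $\beta$, $m$ and $k$,*
$$\rho\ge\max\left\{\beta,\ \ 1-4\sqrt{D/k},\ \ \frac1{30}\min\Big\{1,\frac{\beta k}{\ln(1+m)}\Big\}\right\}.$$

*(b) If $m/k\to\infty$, $\ln m=o(k)$ and $\ln(m/k)/(\beta k)\to c\in(0,\infty)$, then $\rho\ge\rho^*(c)-o(1)$.*

Taking $\epsilon=1/k$ in part (a) gives the ratio stated in the introduction. The number of queries exceeds that of the greedy algorithm by only a logarithmic factor. As in the greedy analysis of Bian et al. [2022], the bounds $\beta$ and $\gamma$ are needed only at the subsets $X_j$ that the algorithm itself generates.

The parameter settings use $\beta$ and $\gamma$. If these are unknown, one can try all multiples of $\epsilon/m$ for $\beta$ and all positive multiples of $\epsilon$ for $\gamma$. The guarantee then holds for the rounded-down values, and the rounding increases $D$ by a factor of at most $1+\epsilon$.

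The proof uses two lemmas, which are proved in the appendix. Lemma 1 says that one random item shrinks a high power of every residual. A uniform item of an optimal subset improves each objective in expectation, as used by Spaeh and Miyauchi [2025], but its gain may have a large variance. This can happen only if some item has a large gain, and then the common item is also useful. We mix these two choices.

**Lemma 1.** *Let $0<\tau\le\mathrm{OPT}$ and $|X|<k$. Suppose that either*

*(i) $p=1$ and $\theta=\gamma/k$, or*

*(ii) $\beta>0$, $0<\theta<1/2$ and $p=\dfrac{\theta k}{\gamma h(u)}$, where $u=\dfrac{\theta(1+2\beta)}{\beta(1-2\theta)}$.*

*Then there is a random item $v$ with $\mathbb E[r_i(X+v)^p]\le(1-\theta)r_i(X)^p$ for all $i$.*

Lemma 2 turns this expected progress into deterministic progress. It is a multiplicative version of the barrier argument of Batson et al. [2012] for spectral sparsification.

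**Lemma 2.** *Suppose that the conclusion of Lemma 1 holds at $X$ and that $\Phi_z(X)\le s/\theta$. Then some $v\notin X$ satisfies $\Phi_{z/(1+\delta)}(X+v)\le s/\theta$, where $\delta=\theta/(1+s)$.*

**Proof of Theorem 1.** We may assume $\mathrm{OPT}>0$. Let $\tau\le\mathrm{OPT}$, and let $(p,\theta)$ be as in Lemma 1. Since $\Phi_{z_0}(\emptyset)=s/\theta$, Lemma 2 and induction give $\Phi_{z_k}(X_k)\le s/\theta$. Hence $r_i(X_k)^p<z_k$ for all $i$. Using $\ln(1+\delta)\ge\delta/(1+\delta)=\theta/(1+s+\theta)$, we obtain $F(X_k)\ge(1-e^{-\gamma\rho})\tau$ with
$$\rho=\frac{\theta k}{\gamma p}\left(\frac1{1+s+\theta}-\frac{\ln(1+\theta m/s)}{\theta k}\right).\tag{1}$$
The first factor equals $1$ in case (i) and $h(u)$ in case (ii).

We next find the target. Let $O$ be optimal, choose $i$ with $f_i(O)=\mathrm{OPT}$, and let $M=\max_{v\in O}f_i(\{v\})$. Then $M\le\mathrm{OPT}\le kM/\gamma$. Thus the sorted list of all positive numbers
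$$f_i(\{v\})(1+\epsilon)^j,\qquad 1\le i\le m,\quad v\in V,\quad 0\le j\le\log_{1+\epsilon}(k/\gamma),$$
has an entry in $[\mathrm{OPT}/(1+\epsilon),\mathrm{OPT}]$. Call an entry $\tau$ successful if its run returns a value of at least $(1-e^{-\gamma\rho})\tau$. All entries up to $\mathrm{OPT}$ are successful. Binary search finds a successful entry that is last or is followed by an unsuccessful one. This entry is at least $\mathrm{OPT}/(1+\epsilon)$. Each run makes $O(mnk)$ queries, which gives the query bound.

It remains to choose the parameters. The first term in (a) comes from the ordinary greedy algorithm.

For the second term, assume $\sqrt{D/k}<1/4$ and set $s=\frac12\sqrt{D/k}<1/8$, so that $D/(sk)=4s$. If $\beta>0$, use case (ii) with $\theta=\beta s$. Then $u\le4s$, and Eq. (1) gives
$$\rho\ge(1-2s)\Big(1-2s-\frac D{sk}\Big)\ge1-8s=1-4\sqrt{D/k}.$$
If $\beta=0$, use case (i). Then $\theta\le m/k=4s^2\le s$, so $\rho\ge1-2s-m/(sk)=1-6s$.

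For the third term, let $L=\ln(1+m)$. We may assume $\beta>0$ and $k\ge16L$, since otherwise the first term is at least as large. Use case (ii) with $\theta=s=2L/k\le1/8$. The bracket in Eq. (1) is at least $4/5-1/2=3/10$. Moreover, $u\le8L/(\beta k)$, so $h(u)\ge\frac19\min\{1,\beta k/L\}$.

For (b), the assumptions imply $\beta\to0$ and $\beta k\to\infty$. Let $u^*$ attain $\rho^*(c)$, and use case (ii) with $\theta=\beta u^*$ and $s=1/(\beta k)$. Then $u\to u^*$. Since $\beta k=\Theta(\ln(m/k))$,
$$\frac{\ln(1+\theta m/s)}{\theta k}=\frac{\ln\big(1+u^*(\beta k)^2m/k\big)}{u^*\beta k}\longrightarrow\frac c{u^*}.$$
Thus Eq. (1) tends to $\rho^*(c)$. ∎

## 4 Analysis of the Optimal Ratio

In this section, we show that Theorem 1(b) is exact for polynomially many objectives. The function $\rho^*(c)$ behaves like $1-\sqrt{2c}$ for small $c$ and like $1/(4c)$ for large $c$. It therefore describes the whole transition from $1-e^{-\gamma}$ to zero.

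**Theorem 2.** *Fix $\gamma\in(0,1]$ and $c,\epsilon_0>0$. Let the integer $m=m(k)\le k^{O(1)}$ and the rational $\beta=\beta(k)$ be computable in time polynomial in $k$, with $m/k\to\infty$ and $\ln(m/k)/(\beta k)\to c$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $1-e^{-\gamma\rho^*(c)}+\epsilon_0$ on $(\beta,\gamma)$-instances with $m$ objectives for all large $k$.*

Both of our lower bounds hide a good subset among many copies of each item, following Nemhauser and Wolsey [1978] and Harshaw et al. [2019]. Here the construction must also preserve the correlation ratio and allow nonlinear interactions between items. Definition 4 lists what it requires. For a function $H$ on $\mathbb N^T$, let $\partial_tH(x)=H(x+\mathbf 1_t)-H(x)$, and let $|x|=\sum_tx_t$.

**Definition 4 (Template).** A template with parameters $\omega>0$, $\zeta\in[0,1/2)$ and $b\in[0,1]$ consists of a finite set $T$ of types with a special type $*$, a vector $o\in\{0,\dots,k\}^T$ with $o_*=k$, weights $w_1,\dots,w_m\in[0,\omega]^T$, and functions $H_1,\dots,H_m:\mathbb N^T\to\mathbb R$ with $H_i(0)=0$. For all $i$, $t$, $x$ and $x'$, we require:

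- (T1) $w_i(t)/2\le\partial_tH_i(x)\le\omega$;
- (T2) $\partial_*H_i(x)\ge b\,\partial_tH_i(x)$ and $w_i(*)\ge b\,w_i(t)$;
- (T3) $H_i(x+x')-H_i(x)\le(1+\zeta)\langle x',\partial H_i(x)\rangle$;
- (T4) if $x'\le o$, then $\langle x',\partial H_i(x)\rangle\ge\varphi(\min\{1,\langle x',w_i\rangle\})$, where $\varphi(s)=s-\zeta s(1-s)$.

The *value* of the template is $\mathrm{val}=\max_{|x|\le k}\min_iH_i(x)$. The template is *feasible* if some $x\le o$ with $|x|\le k$ has $\langle x,w_i\rangle\ge1$ for all $i$.

**Lemma 3.** *Given a template and $q\ge1$, let $\eta=(2q+4)\omega$ and $\lambda=\min\{1,\gamma e^\omega\}$. Suppose that $\eta<1/3$, and that either (i) $\gamma e^\omega\le1-2\zeta$, or (ii) $\gamma=1$ and $H_i(x)=\langle x,w_i\rangle$ for all $i$. Then there is a random instance with $\max\{m,k\}\le n\le\mathrm{poly}(m,k,|T|,1/\omega,1/\gamma)$ such that:*

1. *it is always an $(e^{-4\omega/\gamma}b,\gamma)$-instance with values in $[0,1]$;*
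2. *if the template is feasible, then $\mathrm{OPT}=1-3\eta$;*
3. *the output $X$ of any algorithm making at most $n^q$ queries satisfies $F(X)\le1-e^{-\lambda\cdot\mathrm{val}}$ with probability at least $1-\eta$.*

*Given access to the template, the instance can be sampled and evaluated to any polynomial number of bits in polynomial time.*

For Theorem 2, we build the template from maximum coverage. Lemma 4 is the hardness result of Feige [1998], in the form stated by Dobzinski and Vondrák [2012, Section 4.2]. Lemma 5 is a uniform version of Cramér's lower bound for large deviations. Lemmas 3 and 5 are proved in the appendix.

**Lemma 4 [Feige, 1998].** *For every $\xi>0$ there is a constant $g$ such that, given $gk$ subsets of equal size of a universe $U$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ of the subsets partition $U$.*
- *NO: for every $j\le k$, any $j$ of the subsets leave at least a fraction $(1-1/k)^j-\xi$ of $U$ uncovered.*

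**Lemma 5.** *For every $\epsilon\in(0,1)$ there is $W_0$ with the following property. Let $y\in[0,1]$ and $I\in[0,2]$. Let $Z\ge0$ take finitely many values and satisfy $\mathbb E[e^{-\nu Z}]\ge e^{-I-\nu y}$ for all $\nu\ge0$. Then $W\ge W_0$ independent copies of $Z$ have sum at most $(y+\epsilon)W$ with probability at least $e^{-(I+2\epsilon)W}$.*

**Proof of Theorem 2.** Fix a small $\epsilon\le1/8$, and take an instance of Lemma 4 with $\xi=\epsilon/10$. We may assume that $k$ is large, because bounded $k$ can be handled by enumeration. Let $L=\ln(m/k)$ and $b=(1+\epsilon)\beta$. Note that $b\to0$.

*The template.* The types are the $gk$ subsets, each with $o_t=1$, and the type $*$. Give each objective an integer *width* $W\in[L/2,L/(4\epsilon)]$, using the widths as evenly as possible. Each width is then used at least $\epsilon m/L$ times.

An objective $i$ of width $W$ draws $W$ independent uniform points of $U$. Set $w_i(t)=1/((1-\epsilon)W)$ if the subset $t$ contains one of these points, and $w_i(t)=0$ otherwise. Set $w_i(*)=b/((1-\epsilon)W)$ and $H_i(x)=\langle x,w_i\rangle$. This is a template with $\omega=3/L$ and $\zeta=0$.

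*The YES case.* Consider the partition of $U$ into $k$ equal parts. Whatever the earlier points of an objective are, its next point falls into a previously hit part with probability at most $W/k$. More than $\epsilon W$ points do so with probability at most $2^W(W/k)^{\epsilon W}$. This is superpolynomially small in $k$, since $W\to\infty$ and $W=O(\ln k)$. Thus, with probability $1-o(1)$, every objective hits at least $(1-\epsilon)W$ parts, and the template is feasible.

*The NO case.* Fix $x$ with $|x|\le k$. Its coordinates other than $*$ describe a multiset of $\alpha k$ subsets, where $\alpha\in[0,1]$. Let $Z$ count the members of this multiset that contain a uniform point of $U$.

For large $k$, any $j\le k$ subsets leave a fraction of at least $e^{-\epsilon-j/k}$ uncovered. Keep each member of the multiset independently with probability $1-e^{-\nu}$. The expected uncovered fraction is $\mathbb E[e^{-\nu Z}]$, so Jensen's inequality gives
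$$\mathbb E[e^{-\nu Z}]\ge\exp\big(-\epsilon-\alpha(1-e^{-\nu})\big)\qquad\text{for all }\nu\ge0.$$
For $\alpha<1$, put
$$u=\frac c{1-\alpha},\qquad y=\alpha e^{-u},\qquad I=\alpha\big(1-(1+u)e^{-u}\big).$$
The tangent at $\nu=u$ gives $\alpha(1-e^{-\nu})\le I+\nu y$. Moreover, $y+I/u=\alpha h(u)$ and $\alpha=1-c/u$, so
$$y+\frac{(1-\alpha)I}c\le\rho^*(c).\tag{2}$$
For $\alpha=1$, both inequalities hold with $y=0$ and $I=1$.

Consider the width $W=\lfloor L/(I+4\epsilon)\rfloor$, which lies in the allowed range. Apply Lemma 5 with $I+\epsilon$ in place of $I$. With probability at least $e^{-(I+3\epsilon)W}\ge e^{-(1-\epsilon/2)L}$, an objective of this width satisfies
$$(1-\epsilon)H_i(x)\le y+\epsilon+\frac{(1-\alpha)bk}W.$$
Uniformly in $x$, we have $bk/W=(1+\epsilon+o(1))(I+4\epsilon)/c$. By Eq. (2), such an objective has $H_i(x)\le\rho^*(c)+C\epsilon$, where $C$ depends only on $c$.

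The objectives are independent. Hence the probability that none of them satisfies this bound is at most
$$\exp\Big(-\frac{\epsilon m}Le^{-(1-\epsilon/2)L}\Big)=\exp\Big(-k\cdot\frac{\epsilon e^{\epsilon L/2}}L\Big).$$
There are at most $2^{(g+1)k+1}$ vectors $x$, and $L\to\infty$. A union bound gives $\mathrm{val}\le\rho^*(c)+C\epsilon$ with probability $1-o(1)$.

*Distinguishing the cases.* Suppose that an algorithm as in the theorem exists. When $m,k\le n$, it makes at most $n^q$ queries for a constant $q\ge1$. Since $\omega\to0$, Lemma 3 applies and yields a $(\beta,\gamma)$-instance of polynomial size, with $\eta\to0$ and $\lambda\to\gamma$. Run the algorithm on it, and let $a=1-e^{-\gamma\rho^*(c)}$.

If $\epsilon$ is small enough, then in the NO case $F(X)\le a+\epsilon_0/4$ with probability $1-o(1)$. In the YES case, $\mathbb E[F(X)]\ge a+\epsilon_0-o(1)$ and $F\le1$, so $F(X)\ge a+\epsilon_0/2$ with probability at least $\epsilon_0/3$. Independent repetitions distinguish the two cases, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

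## 5 Analysis of the Error Term

The previous section needs more objectives than selected items. We now show that, for non-submodular functions, the error term of Theorem 1(a) is necessary for any number $m\ge2$ of objectives. No complexity assumption is used.

**Theorem 3.** *For all $\gamma,\beta_0\in(0,1)$ there is $\kappa>0$, and for every $q\ge1$ there is $C>0$, such that the following holds. If $m\ge2$, $0\le\beta\le\beta_0$ and $k\ge CD$, then every randomized algorithm making at most $n^q$ queries has ratio at most*
$$1-e^{-\gamma}-\kappa\sqrt{D/k}$$
*on some $(\beta,\gamma)$-instance with $m$ objectives and budget $k$.*

Together with Theorem 1, this shows that the optimal ratio is $1-e^{-\gamma}-\Theta(\sqrt{D/k})$ as $k/D\to\infty$.

The proof treats items as steps of a random walk, as in regret lower bounds for prediction with expert advice [Cesa-Bianchi et al., 1997]. There is one objective for each orthant, and a random step gives every objective its full expected gain. Wherever the walk ends, however, the objective of the opposite orthant has fallen behind.

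**Proof of Theorem 3.** We may assume $\beta_0\ge1/2$. With $1/0=\infty$, set
$$J=\max\Big\{1,\Big\lfloor\min\Big\{\frac m2,\frac1{2\beta}\Big\}\Big\rfloor\Big\},\qquad d=\Big\lfloor\log_2\frac mJ\Big\rfloor,\qquad K=2d\Big\lfloor\frac k{2dJ}\Big\rfloor.$$
Then $d\ge1$, $J2^d\le m$ and $J\beta\le\beta_0$. If $\beta m\le1$, then $J=\lfloor m/2\rfloor$, $d=1$ and $D=\Theta(m)$. Otherwise, $1/(4\beta)\le J\le1/\beta$ and $\max\{2,\beta m\}\le m/J\le4\beta m$. In both cases $Jd=\Theta(D)$. For large $C$, it follows that $d/K=\Theta(D/k)$, with absolute constants.

*The template.* Let $\zeta=\frac14\min\{1-\gamma,1-\beta_0\}$, $\omega=2/K$ and $b=(1-2\zeta)/J$. The types are $*$ and the pairs $(j,\mathbf e)$, where $j\in\{1,\dots,J\}$ is a *group* and $\mathbf e$ is one of the $2d$ signed unit vectors of $\mathbb Z^d$. Set $o_{(j,\mathbf e)}=K/(2d)$. For $x\in\mathbb N^T$, let
$$\ell_j=\sum_{\mathbf e}x_{(j,\mathbf e)},\qquad g_j=\sum_{\mathbf e}x_{(j,\mathbf e)}\mathbf e.$$
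Let $\xi_\ell$ be the sum of $\ell$ independent uniform signed unit vectors, and define $Q(\ell,g)=\mathbb E\|g+\xi_{(K-\ell)_+}\|_1$. For each group $j$ and each $\sigma\in\{-1,1\}^d$, take the objective
$$H_{j,\sigma}(x)=\frac1K\Big[\ell_j+\frac{(1-\zeta)x_*}J+\frac\zeta{12}\big(Q(\ell_j,g_j)-Q(0,0)+\langle\sigma,g_j\rangle\big)\Big].$$
Its weights are $1/K$ on group $j$, $b/K$ on $*$, and zero elsewhere. Repeat objectives until there are $m$ of them. The vector $o$ with its $*$-coordinate set to zero witnesses feasibility.

We check Definition 4. The function $Q$ is $1$-Lipschitz in $g$ for the norm $\|\cdot\|_1$. If $\ell<K$, then $Q(\ell,g)$ is the average of $Q(\ell+1,g+\mathbf e)$ over $\mathbf e$. If $\ell\ge K$, then $Q(\ell,g)=\|g\|_1$. In both cases, the increments $Q(\ell+1,g+\mathbf e)-Q(\ell,g)$ lie in $[-2,2]$ and have a nonnegative average. Consequently,
$$\frac{1-\zeta/4}K\le\partial_{(j,\mathbf e)}H_{j,\sigma}(x)\le\frac{1+\zeta/4}K,\qquad \sum_{\mathbf e}o_{(j,\mathbf e)}\,\partial_{(j,\mathbf e)}H_{j,\sigma}(x)\ge1.\tag{3}$$
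Also, $\partial_*H_{j,\sigma}=(1-\zeta)/(JK)$, and all other increments vanish. This gives (T1). It also gives (T2) and (T3), because $1-\zeta\ge(1-2\zeta)(1+\zeta/4)$ and $(1+\zeta/4)/(1-\zeta/4)\le1+\zeta$.

For (T4), let $x'\le o$ have weight $s_1\le1$ in group $j$ and weight $s_2$ in type $*$. By Eq. (3), group $j$ contributes to $\langle x',\partial H_{j,\sigma}(x)\rangle$ at least
$$\max\big\{(1-\zeta/4)s_1,\ 1-(1+\zeta/4)(1-s_1)\big\}=s_1-\frac\zeta4\min\{s_1,1-s_1\}\ge\varphi(s_1).$$
Type $*$ contributes $s_2(1-\zeta)/(1-2\zeta)\ge(1+\zeta)s_2$. Since $\varphi$ is $(1+\zeta)$-Lipschitz on $[0,1]$, (T4) follows.

*The value.* By Cauchy–Schwarz, $\mathbb E\|\xi_\ell\|_1\le\sqrt{d\ell}$. A coordinate $Y$ of $\xi_K$ has $\mathbb E[Y^2]=K/d\ge1$ and $\mathbb E[Y^4]\le4(K/d)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\mathbb E[Y^2]^{3/2}/\mathbb E[Y^4]^{1/2}\ge\frac12\sqrt{K/d}$. Thus $Q(0,0)\ge\frac12\sqrt{dK}$.

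Let $|x|\le k$. Some group $j$ satisfies $\ell_j+x_*/J\le k/J\le K+2d$. Choose $\sigma$ with $\langle\sigma,g_j\rangle=-\|g_j\|_1$, and put $a=(K-\ell_j)_+$. Then $Q(\ell_j,g_j)-\|g_j\|_1\le\sqrt{da}$, and
$$\ell_j+\frac{(1-\zeta)x_*}J\le K+2d-\zeta(K+2d-\ell_j)\le K+2d-\zeta a.$$
Since $\frac\zeta{12}\sqrt{da}\le\zeta a+d$, we obtain
$$\mathrm{val}\le1+\frac{3d}K-\frac\zeta{24}\sqrt{\frac dK}.$$

*The instance.* For large $C$, we have $\eta<1/3$, $\gamma e^\omega\le1-2\zeta$ and $e^{-4\omega/\gamma}b\ge\beta_0/J\ge\beta$. Lemma 3 therefore gives a random $(\beta,\gamma)$-instance on which the expected ratio is at most
$$\frac{1-e^{-\lambda\cdot\mathrm{val}}+\eta}{1-3\eta}\le1-e^{-\gamma}-\frac{\zeta\gamma e^{-\gamma}}{24}\sqrt{\frac dK}+O\Big(\frac{qd}K\Big).$$
Here we used the tangent of $1-e^{-y}$ at $y=\gamma$. For large $C$, the last term is at most half of the term subtracted before it. As $d/K=\Theta(D/k)$, some realization of the instance proves the theorem. ∎

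## 6 Conclusion

We have shown that robust subset selection admits the ratio $1-e^{-\gamma}-O(\sqrt{D/k})$, so a weak correlation between the objectives is enough to approach the single-objective optimum. The balanced greedy algorithm is optimal in two senses. It attains the exact limiting ratio at the critical scale of $\beta$, and its error term has the best possible order when $\gamma<1$ is fixed and $\beta$ is bounded away from $1$. Our bounds do not determine the exact ratio when $m=\Theta(k)$ and $\beta=O(1/k)$, or when $m$ is exponential in $k$. It would be interesting to settle these cases for non-submodular objectives.

## Appendix: Omitted Proofs

**Proof of Lemma 1.** Let $O$ be an optimal subset with exactly $k$ items, and let $\hat v$ be a common item at $X$. The claim is trivial for objectives with $r_i(X)=0$, so fix $i$ with $r_i(X)>0$. Then $r_i(X+v)=(1-a_v)r_i(X)$, where
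$$a_v=\min\Big\{1,\frac{f_i(v\mid X)}{\tau-f_i(X)}\Big\}.$$
Since $f_i(O\mid X)\ge\tau-f_i(X)$, Definitions 1 and 3 give
$$\sum_{v\in O}a_v\ge\gamma,\qquad a_{\hat v}\ge\beta\max_va_v.$$
In case (i), a uniform item of $O$ has the required property.

In case (ii), put $y_0=u+h(u)/|h'(u)|$. The inequality $h(u)/|h'(u)|\le u+2$ is equivalent to $e^u\ge1+u+u^2/2$, so $y_0\le2u+2$. Let $v=\hat v$ with probability $u/y_0$, and otherwise let $v$ be uniform in $O$. This distribution does not depend on $i$. Since $(1-a_v)^p\le e^{-pa_v}$, it suffices to show that $\mathbb E[1-e^{-pa_v}]\ge\theta$.

Let $y=p\max_va_v$ and $\bar y=\min\{y,y_0\}$. Since $h$ is decreasing,
$$\frac1k\sum_{v\in O}(1-e^{-pa_v})\ge\frac{p\gamma}kh(y)=\theta\,\frac{h(y)}{h(u)}\ge\theta\,\frac{y_0-\bar y}{y_0-u}.$$
The last step holds because $h$ is positive and lies above its tangent at $u$. For the common item,
$$1-e^{-pa_{\hat v}}\ge\frac{\beta\bar y}{1+\beta\bar y}\ge\frac{\beta\bar y}{1+\beta(2u+2)}=\theta\,\frac{\bar y}u,$$
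where the equality follows from the definition of $u$. Combining the two bounds with weights $1-u/y_0$ and $u/y_0$ gives $\theta(1-\bar y/y_0)+\theta\bar y/y_0=\theta$. ∎

**Proof of Lemma 2.** Write $x_i=r_i(X)^p$, $A=s/\theta$ and $z'=z/(1+\delta)$. Note that $1/\delta=1/\theta+A$, so $\delta A<1$. Let $\phi_i=x_i/(z-x_i)$. From $\phi_i\le A$, we get $x_i\le z/(1+1/A)<z'$. We can thus define
$$\psi_i=\frac{x_i}{z'-x_i},\qquad \Psi=\sum_i\psi_i,\qquad \Delta=\Psi-\sum_i\phi_i,\qquad W=\sum_i\psi_i(1+\psi_i).$$
It suffices to find an item that decreases $\Phi_{z'}$ by at least $\Delta$.

A direct calculation gives $\psi_i=\phi_i+\delta\phi_i(1+\psi_i)$, and hence $\Delta=\delta\sum_i\phi_i(1+\psi_i)$. By Cauchy–Schwarz and $\sum_i\phi_i\le A$,
$$W=\frac\Delta\delta+\delta\sum_i\phi_i(1+\psi_i)^2\ge\frac\Delta\delta+\frac{\Delta^2}{\delta A}\ge\Delta\Big(\frac1\theta+A+\Delta\Big)\ge\Delta\Big(\frac1\theta+\Psi\Big).\tag{4}$$

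Let $v$ be the random item of Lemma 1. By scaling down the relative decreases, we obtain $t_i(v)\in[0,1]$ with $r_i(X+v)^p\le(1-t_i(v))x_i$ and $\mathbb E[t_i(v)]=\theta$. If $x_i=0$, we take $t_i(v)=\theta$. Then
$$\Phi_{z'}(X)-\Phi_{z'}(X+v)\ge\sum_i\frac{\psi_i(1+\psi_i)t_i(v)}{1+\psi_it_i(v)}\ge\frac{\sum_i\psi_i(1+\psi_i)t_i(v)}{1+\sum_i\psi_it_i(v)}.$$
The last numerator has mean $\theta W$, and the last denominator has mean $1+\theta\Psi$. By Eq. (4), the quotient is at least $\Delta$ for some $v$. If this item lies in $X$, then by monotonicity any item outside $X$ does at least as well. ∎

**Proof of Lemma 3.** The ground set has
$$N=\Big\lceil m|T|\Big(\frac{ek}{\lambda\eta^2}\Big)^2\Big\rceil$$
items of each type, so $n=N|T|$. Independently for each type $t$, choose $o_t$ of its items uniformly at random. Let $P$ be the set of all chosen items. For a subset $X$, let $x\in\mathbb N^T$ count its items by type, and write $w_i(X)=\langle x,w_i\rangle$. With $B(y)=(1-y)e^y$, define
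$$y_i(X)=\min\{1,(w_i(X\cap P)-\eta)_+\},\qquad R_i(X)=e^{-\lambda H_i(x)}B(y_i(X)),$$
$$f_i(X)=\min\{1-R_i(X),\,1-3\eta\}.$$
These functions are normalized and monotone, and they are efficiently computable from the template.

*Property 1.* Truncating a function at a constant replaces each gain $a$ at $X$ by $\min\{a,M\}$, where $M\ge0$ depends only on the function and $X$. This map is increasing and concave and fixes zero, so it preserves the inequalities in Definitions 1 and 3. It therefore suffices to study the functions $1-R_i$.

Fix $X$ and $i$, and drop the index $i$. If $y(X)=1$, all gains vanish. Otherwise, put $y=y(X)$ and $\pi=y/(1-y)$. For an item $v\notin X$ of type $t$, let $d_v=\partial_tH(x)$. Let $w_v=w(t)$ if $v\in P$, and $w_v=0$ otherwise. Since $-B'(a)=ae^a$, the quantity $c_v=1-B(y(X+v))/B(y)$ satisfies
$$\min\{1,\pi w_v\}\le c_v\le\min\Big\{1,\frac{(y+\omega)e^\omega w_v}{1-y}\Big\}\le e^{2\omega}\min\{1,\pi w_v\}+\omega e^\omega w_v.$$
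The first inequality is trivial if $y=0$ or $y(X+v)=1$, and otherwise follows from $y(X+v)=y+w_v$. The last one uses $(y+\omega)/(1-y)=(1+\omega)\pi+\omega$.

The relative gain of $v$ is
$$g_v=1-\frac{R(X+v)}{R(X)}=(1-e^{-\lambda d_v})+e^{-\lambda d_v}c_v.$$
By (T1), $d_v\le\omega$ and $w_v\le2d_v$. Thus $e^{-\omega}(\lambda d_v+c_v)\le g_v\le\lambda d_v+c_v$. Since $\gamma\le\lambda\le1$, it follows that
$$e^{-\omega}\hat g_v\le g_v\le e^{3\omega/\gamma}\hat g_v,\qquad\text{where }\hat g_v=\lambda d_v+\min\{1,\pi w_v\}.\tag{5}$$

If $|X|<k$, then $P\setminus X$ contains an item $\hat v$ of type $*$. By (T2), $\hat g_{\hat v}\ge b\,\hat g_v$ for every $v$ and every objective. Eq. (5) gives $\beta_X\ge e^{-4\omega/\gamma}b$.

We next bound the submodularity ratio in case (i). Let $S$ be disjoint from $X$, and put
$$d=\sum_{v\in S}d_v,\qquad s=y(X\cup S)-y,\qquad a=\frac s{1-y}\in[s,1].$$
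We have $s\le\min\{1,w(S\cap P)\}$, and $\varphi$ is increasing on $[0,1]$. Applying (T4) to $S\cap P$ gives $d\ge s-\zeta s(1-s)$. Also, $\pi s=a-s\le1$, so
$$\sum_{v\in S}\hat g_v\ge\lambda d+a-s.$$
By (T3) and $\lambda(1+\zeta)\le1-\zeta$, the relative gain of $S$ satisfies
$$g_S=1-\frac{R(X\cup S)}{R(X)}\le1-(1-a)e^{s-(1-\zeta)d}\le a+(1-a)\big((1-\zeta)d-s\big).$$
We claim that
$$\lambda d+a-s-\lambda\Big[a+(1-a)\big((1-\zeta)d-s\big)\Big]\ge0.$$
For fixed $d$ and $s$, the left side is affine in $a$, so it suffices to check the two endpoints. At $a=1$, it equals
$$\lambda(d-s)+(1-\lambda)(1-s)\ge(1-s)(1-\lambda-\zeta)\ge0.$$
At $a=s$, it equals
$$\lambda\big[d\,(s+\zeta(1-s))-s^2\big]\ge\lambda\zeta(1-\zeta)s(1-s)^2\ge0.$$
This proves the claim. By Eq. (5), $\sum_{v\in S}g_v\ge e^{-\omega}\lambda g_S=\gamma g_S$.

In case (ii), $R(X)=e^{-w(X\setminus P)}\,\Gamma(w(X\cap P))$, where $\Gamma(a)=e^{-a}$ for $a\le\eta$ and $\Gamma(a)=e^{-\eta}(1+\eta-a)_+$ for $a\ge\eta$. Both $e^{-a}$ and $\Gamma(a)$ are nonnegative, nonincreasing and convex, and each item changes only one factor. The decrease in $R$ caused by an item is therefore nonincreasing in $X$. Hence $1-R$ is submodular.

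*Property 2.* If the template is feasible, some $X\subseteq P$ with $|X|\le k$ has $y_i(X)\ge1-\eta$ for all $i$. Then $R_i(X)\le B(1-\eta)\le3\eta$, so $F(X)=1-3\eta$.

*Property 3.* Let $\bar f_i(X)=\min\{1-e^{-\lambda H_i(x)},1-3\eta\}$, which does not depend on $P$. Fix $i$ and a subset $X$ of any size. The event $f_i(X)\ne\bar f_i(X)$ requires both $\lambda H_i(x)<\ln(1/(3\eta))$ and $w_i(X\cap P)>\eta$. Under the first condition, (T1) gives $w_i(X)\le2H_i(x)\le1/(\lambda\eta)$. The mean $\mu$ of $w_i(X\cap P)$ is then at most $k/(N\lambda\eta)$.

The types are sampled independently, and the weights lie in $[0,\omega]$. Within a type, the moment generating function for sampling without replacement is at most that for sampling with replacement [Hoeffding, 1963, Theorem 4]. The Chernoff bound and the choice of $N$ give
$$\Pr[f_i(X)\ne\bar f_i(X)]\le(e\mu/\eta)^{\eta/\omega}\le(n^{-1/2})^{2q+4}=n^{-q-2}.$$

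Fix the random choices of the algorithm, and run it on $\bar f_1,\dots,\bar f_m$. Its queries and its output $X$ are then independent of $P$. With probability at least $1-(n^q+m)n^{-q-2}\ge1-\eta$, the two families agree on all queries and on $X$. In that event, the run on $f_1,\dots,f_m$ is identical, and $F(X)=\min_i\bar f_i(X)\le1-e^{-\lambda\cdot\mathrm{val}}$. ∎

**Proof of Lemma 5.** We use the standard exponential change of measure. Let $M(\nu)=\mathbb E[e^{-\nu Z}]$ and $\Lambda(\nu)=\ln M(\nu)+\nu(y+\epsilon/2)$. We have $\Lambda(\nu)\ge-I+\nu\epsilon/2$ and $\Lambda(\epsilon)\le2$. Hence $\Lambda$ has a minimizer $\nu$ on $[\epsilon,\infty)$, and $\nu\le8/\epsilon$.

Reweight the law of $Z$ by $e^{-\nu Z}/M(\nu)$, and let $\mu$ be the new mean. Since $\Lambda'(\nu)=y+\epsilon/2-\mu$, we have $\mu\le y+\epsilon/2$, with equality unless $\nu=\epsilon$. In either case $\nu(y-\mu)\le\epsilon$, so
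$$\ln M(\nu)+\nu\mu\ge-I-\epsilon.$$
The new second moment is at most $\nu^{-2}/M(\nu)\le\epsilon^{-2}e^{2+8/\epsilon}$. By Chebyshev's inequality, for $W$ large in terms of $\epsilon$ alone, the average of $W$ copies is within $W^{-1/3}\le\epsilon/2$ of $\mu$ with reweighted probability at least $1/2$. On this event, the sum is at most $(y+\epsilon)W$. Under the original law, the event has probability at least
$$\tfrac12\exp\Big(W\big(\ln M(\nu)+\nu\mu-\nu W^{-1/3}\big)\Big)\ge e^{-(I+2\epsilon)W}$$
for all $W\ge W_0(\epsilon)$. ∎
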